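\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{Optimal gradient bounds on the empirical risk under extended convexity and smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Qi, Gong and Li bound the empirical risk of a model from both sides by powers of its per-sample gradient norms, assuming that the loss is $\cH(\phi,c_\phi)$-convex and $\cH(\Phi,c_\Phi)$-smooth. Their argument, like its later refinements, produces the exponents conjugate to the orders of $\phi$ and $\Phi$. The two bounds therefore drift apart polynomially unless both orders equal $2$. Under the same assumptions, we prove two-sided bounds with exponent $2$, whatever the orders. For an order other than $2$, the additive relaxation term also disappears above an explicit threshold. Each bound is optimal under its own hypothesis, for every structural matrix and every gradient norm. These results follow from a formula for the best possible bound on suboptimality in terms of the gradient, valid for general moduli and non-convex functions. In the quadratic Euclidean case, we further determine the optimal bounds when both hypotheses are used together, for all values of the relaxation factors.
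\end{abstract}

\section{Introduction}\label{sec:intro}

The training objectives of deep learning are non-convex, so a small gradient of the empirical risk does not certify that the risk is small. The gradients of the individual samples carry more information. Each is the image of a gradient of the loss under the Jacobian of the model, and the loss is usually a well-behaved function of the model output.

Qi, Gong and Li~\cite{QGL} build a theory on this observation. They assume that the first-order Taylor remainder of the loss $G$ lies between $\phi-c_\phi$ and $\Phi+c_\Phi$, where $\phi$ and $\Phi$ are powers of norms. Their main result, \cite[Theorem 1]{QGL}, bounds the empirical risk by the local gradient norm and the extreme eigenvalues of a structural matrix. It rests on the inequality
\begin{equation}\label{eq:old}
\Phi^*(\nabla G(\mu))-c_\Phi\;\le\; G(\mu)-\inf G\;\le\;\phi^*(\nabla G(\mu))+c_\phi .
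\end{equation}
The most general version we know of, due to Qi~\cite{Qi26b}, replaces norm powers by radial Legendre functions and keeps the form of~\eqref{eq:old}. The two sides of~\eqref{eq:old} can grow at very different rates, so it does not in general determine even the order of magnitude of the risk.

Inequality~\eqref{eq:old} uses the hypotheses only at the point $\mu$, although they hold at every point. We exploit the other points. A bound on the Taylor remainder at one step length implies a quadratic bound, with no loss in the constant, at every larger step length. This improves~\eqref{eq:old} to
\begin{equation}\label{eq:new}
\sup_{t\ge1}t^2\Big[\Phi^*\Big(\frac{\nabla G(\mu)}{t}\Big)-c_\Phi\Big]\;\le\; G(\mu)-\inf G\;\le\;\inf_{t\ge1}t^2\Big[\phi^*\Big(\frac{\nabla G(\mu)}{t}\Big)+c_\phi\Big].
\end{equation}
The earlier inequality is the choice $t=1$. We show that, apart from the trivial lower bound $0$, neither hypothesis on its own gives anything stronger than~\eqref{eq:new}.

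\paragraph{Contributions}
\begin{itemize}
\item We find the optimal bounds on suboptimality in terms of the gradient for general moduli of smoothness and convexity (Theorem~\ref{thm:general}). Neither the function nor the modulus has to be convex. This strengthens the corresponding bounds of~\cite{QGL,Qi26b}.
\item For quadratic Euclidean moduli with arbitrary relaxation factors, we find the optimal bounds under both hypotheses together (Theorem~\ref{thm:joint}). The relaxation terms vanish as the condition number tends to $1$.
\item We improve the main theorem of~\cite{QGL} in its exponents, its additive terms and its constants (Theorem~\ref{thm:risk}), and prove optimality (Proposition~\ref{prop:opt}). In particular, the mean squared per-sample gradient norm controls the risk from both sides for all orders.
\end{itemize}

Lemma~\ref{lem:scale} is the rescaling principle. It gives Theorem~\ref{thm:general}, which Corollary~\ref{cor:power} specializes to norm powers. Theorem~\ref{thm:joint} has a separate proof. Theorem~\ref{thm:risk} transfers both results to the parameter space.

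\paragraph{Organization}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:sharp} treats a single function. Sections~\ref{sec:erm} and~\ref{sec:main} state the learning problem and the main theorem. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} describes what remains open. The proofs are in Appendix~\ref{app:proofs}.

\section{Related Work}\label{sec:related}

\subsection{Gradient Bounds on the Empirical Risk}
For quadratic moduli without relaxation, \eqref{eq:old} is classical, and its right half is the gradient domination inequality of Polyak~\cite{Polyak}. Liu, Zhu and Belkin~\cite{LZB} transfer that inequality to neural networks through the tangent kernel of the whole dataset. The approach of~\cite{QGL} uses only the per-sample blocks of this kernel, and we borrow its chain-rule step. Qi~\cite{Qi26a} develops the approach for Fenchel--Young losses. In~\cite{Qi26b}, Qi proves $\Psi^*(\nabla G)\le G-\min G\le\psi^*(\nabla G)$ when the Taylor remainder lies between radial Legendre functions $\psi$ and $\Psi$. This is the closest predecessor of Theorem~\ref{thm:general}.

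\subsection{Moduli of Convexity and Smoothness}
Quadratic rescaling of a modulus is an old idea. Vladimirov, Nesterov and Chekanov~\cite{VNC} showed that the modulus of uniform convexity, divided by the squared distance, is non-decreasing. Az\'e and Penot~\cite{AP} treat the dual property for smoothness, and Nesterov~\cite{Nes25} proves it for the global curvature bound of a non-convex function. Those moduli are defined by chords. A chord bound implies the same bound on the Taylor remainder, but only the latter is assumed in~\cite{QGL}. Lemma~\ref{lem:scale} is the counterpart of these results for the Taylor remainder itself, and it needs a one-sided bound at a single step.

\subsection{Additive Relaxations}
Quadratic bounds with an additive error define the inexact oracles of Devolder, Glineur and Nesterov~\cite{DGN}. Without such errors, exact interpolation conditions are due to Taylor, Hendrickx and Glineur~\cite{THG}. Zoll and Grimmer~\cite{ZG} give interpolation conditions for convex inexactly smooth functions, which in general are tight up to a constant factor. Theorem~\ref{thm:joint} answers a narrower question exactly, with errors on both sides and without convexity. Huber functions, which we use in one of our constructions, are familiar extremal examples in this literature~\cite{DT,ZG}.

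\section{Preliminary}\label{sec:prelim}

\subsection{Notations}
\begin{itemize}
\item We write $u_+=\max\{u,0\}$. The conjugate of a function $F$ is $F^*(e)=\sup_h\{\langle e,h\rangle-F(h)\}$.
\item Throughout, $G:\R^m\to\R$ is differentiable. Its Taylor remainder and suboptimality are
\[
S_G(\mu,\nu)=G(\mu)-G(\nu)-\langle\nabla G(\nu),\mu-\nu\rangle,\qquad \Delta_G(\mu)=G(\mu)-\inf G\in[0,\infty].
\]
\item A norm power function of order $r_\Phi>1$ has the form $\Phi=\bar\Phi^{\,r_\Phi}/r_\Phi$, where $\bar\Phi$ is a norm. Let $\bar\Phi^*$ be the dual norm and $q=r_\Phi/(r_\Phi-1)$. Then $\Phi^*=(\bar\Phi^*)^q/q$.
\item For a second norm power function $\phi$ we use $r_\phi$, $\bar\phi$, $\bar\phi^*$ and $p=r_\phi/(r_\phi-1)$.
\end{itemize}

\subsection{Basic Setting}

\paragraph{Empirical Risk.}
The dataset $s$ is a finite list of samples $z=(x,y)$, and $\E$ is the average over it. The model output $f_\theta(x)\in\R^m$ is differentiable in $\theta$, and the loss $\ell(\cdot,y)$ is differentiable on $\R^m$. Put $\cL(\theta,z)=\ell(f_\theta(x),y)$ and $\cL(\theta,s)=\E\,\cL(\theta,Z)$. We use the baselines
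\[
\ell_*(y)=\inf_\mu\ell(\mu,y),\qquad \cL_0(s)=\E\,\ell_*(Y),\qquad \cL_*(s)=\inf_\theta\cL(\theta,s).
\]
Always $\cL_*(s)\ge\cL_0(s)$. We say that the model \emph{interpolates} if equality holds.

\paragraph{Structural Matrix.}
Let $\nabla_\theta f_\theta(x)$ be the $|\theta|\times m$ Jacobian and $A_x=\nabla_\theta f_\theta(x)^\top\nabla_\theta f_\theta(x)$. We measure its extreme eigenvalues in the geometry of the loss:
\[
\lambda_\Phi(A)=\max_{e\ne0}\frac{e^\top Ae}{\bar\Phi^*(e)^2},\qquad
\lambda_\phi(A)=\min_{e\ne0}\frac{e^\top Ae}{\bar\phi^*(e)^2}.
\]
For the Euclidean norm these are $\lambda_{\max}(A)$ and $\lambda_{\min}(A)$. For the dataset, put $\lambda_\Phi(A_s)=\max_x\lambda_\Phi(A_x)$ and $\lambda_\phi(A_s)=\min_x\lambda_\phi(A_x)$.

\paragraph{Gradient Norms.}
Let $g_z=\|\nabla_\theta\cL(\theta,z)\|_2$ and $N_r=(\E\,g_Z^r)^{1/r}$. The local gradient norm of~\cite{QGL} with exponent $r$ is $N_r^r$.

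\section{Sharpening Extended Convexity and Smoothness via Rescaling}\label{sec:sharp}

\subsection{Definitions and Properties}

\begin{definition}[Moduli]\label{def:mod}
An even function $\beta:\R^m\to[0,\infty)$ is an \emph{upper modulus} of $G$ if $S_G(\mu,\nu)\le\beta(\mu-\nu)$ for all $\mu,\nu$. An even function $\alpha:\R^m\to\R$ is a \emph{lower modulus} of $G$ if $S_G(\mu,\nu)\ge\alpha(\mu-\nu)$ for all $\mu,\nu$.

The function $G$ is \emph{$\cH(\Phi,c_\Phi)$-smooth} if $\Phi+c_\Phi$ is an upper modulus, and \emph{$\cH(\phi,c_\phi)$-convex} if $\phi-c_\phi$ is a lower modulus. Here $c_\Phi,c_\phi\ge0$ are the relaxation factors.
\end{definition}

\begin{remark}
The definition in~\cite{QGL} is written with the Fenchel--Young loss $d_G(\mu,e)=G(\mu)+G^*(e)-\langle\mu,e\rangle$ at $e=\nabla G(\nu)$. The proofs there identify this with $S_G(\mu,\nu)$, and~\cite{Qi26b} adopts $S_G$ as the definition. The two differ by $d_G(\nu,\nabla G(\nu))$. This is zero for convex $G$, and it lies in $[0,c_\Phi]$ under the Fenchel--Young form of smoothness. Our bounds therefore also hold under that reading, with $c_\phi+c_\Phi$ in place of $c_\phi$ if $G$ is not convex.
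\end{remark}

\begin{lemma}[Rescaling]\label{lem:scale}
Let $h\in\R^m$ and $B\in\R$. Suppose that $S_G(\nu+h,\nu)\le B$ and $S_G(\nu-h,\nu)\le B$ for all $\nu$. Then
\[
S_G(\nu+th,\nu)\le t^2B\qquad\text{for all }\nu\text{ and all real }t\ge1 .
\]
The same holds with the three inequalities on $S_G$ reversed.
\end{lemma}
The proof is in Appendix~\ref{app:scale}.

\subsection{Connecting Gradients and Optimal Values}

\begin{theorem}\label{thm:general}
Fix $e\in\R^m$.
\begin{enumerate}
\item Let $\beta\ge0$ be even. Over all $G$ with upper modulus $\beta$ and all $\mu$ with $\nabla G(\mu)=e$,
\[
\inf\Delta_G(\mu)=\Big(\sup_{t\ge1}t^2\beta^*(e/t)\Big)_+ .
\]
\item Let $\alpha$ be even with $\alpha(0)\le0$, and put $\alpha^\sharp(h)=\sup_{t\ge1}t^2\alpha(h/t)$. If $G$ has lower modulus $\alpha$ and $\nabla G(\mu)=e$, then
\[
\Delta_G(\mu)\le(\alpha^\sharp)^*(e)\le\inf_{t\ge1}t^2\alpha^*(e/t).
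\]
If $\alpha^\sharp$ is finite and continuous, the supremum of $\Delta_G(\mu)$ over all such $G$ and $\mu$ equals $(\alpha^\sharp)^*(e)$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:general}. The last hypothesis holds whenever $\alpha$ is continuous and $\alpha(0)<0$, because for bounded $h$ the supremum can then be restricted to a compact range of $t$.

The bounds of~\cite{Qi26b} are the terms with $t=1$. For example, if $\beta(h)=\cosh\|h\|_2$, that term has order $\|e\|_2\log\|e\|_2$, while the optimal bound has order $\|e\|_2^2$. For norm powers the optimal bounds have a closed form.

\begin{definition}[Effective curvature]
For $\psi\in\{\phi,\Phi\}$ with $r_\psi\ne2$ and $c_\psi>0$, put
\[
\tau_\psi=\Big(\frac{2r_\psi c_\psi}{|r_\psi-2|}\Big)^{1/r_\psi},\qquad k_\psi=\tau_\psi^{\,r_\psi-2}.
\]
If $r_\psi=2$, put $\tau_\psi=\infty$ and $k_\psi=1$. For $\sigma\ge0$, define
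\[
\Lambda(\sigma)=\begin{cases}(\sigma^q/q-c_\Phi)_+,&\sigma\le k_\Phi\tau_\Phi,\\ \sigma^2/(2k_\Phi),&\sigma> k_\Phi\tau_\Phi,\end{cases}
\qquad
\Upsilon(\sigma)=\begin{cases}\sigma^p/p+c_\phi,&\sigma\le k_\phi\tau_\phi,\\ \sigma^2/(2k_\phi),&\sigma> k_\phi\tau_\phi.\end{cases}
\]
\end{definition}

\begin{corollary}\label{cor:power}
Let $G$ be $\cH(\phi,c_\phi)$-convex and $\cH(\Phi,c_\Phi)$-smooth.
\begin{enumerate}
\item We have $r_\phi\le2\le r_\Phi$, and an order other than $2$ has a positive relaxation factor. In particular, $\Lambda$ and $\Upsilon$ are defined.
\item For all $\nu$ and $h$,
\[
\tfrac12k_\phi\,\bar\phi(h)^2-c_\phi\le S_G(\nu+h,\nu)\le\tfrac12k_\Phi\,\bar\Phi(h)^2+c_\Phi .
\]
\item For all $\mu$,
\[
\Lambda\big(\bar\Phi^*(\nabla G(\mu))\big)\le\Delta_G(\mu)\le\Upsilon\big(\bar\phi^*(\nabla G(\mu))\big).
\]
These are the optimal values of Theorem~\ref{thm:general} for $\beta=\Phi+c_\Phi$ and $\alpha=\phi-c_\phi$.
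\end{enumerate}
\end{corollary}
The proof is in Appendix~\ref{app:power}.

\subsection{Using Convexity and Smoothness Together}

So far each bound has used one hypothesis. When both orders equal $2$, rescaling gains nothing. However, smoothness then limits how much of the convex relaxation a function can use, and conversely.

Fix $0<a\le b$ and put $K=b-a$. For $\delta,c,C,t\ge0$, define
\[
P_\delta(t)=\delta-\big(\sqrt\delta-t\sqrt{K/2}\,\big)_+^2,\qquad
R_{c,C}(t)=\min\big\{P_{c+C}(t),\ \min\{c,C\}+P_{(c-C)_+}(t)\big\}.
\]
The joint bounds are the non-decreasing functions
\[
\Lambda_{\rm J}(\sigma)=\max_{t\ge0}\Big\{\sigma t-\frac b2t^2-R_{c_\Phi,c_\phi}(t)\Big\},\qquad
\Upsilon_{\rm J}(\sigma)=\max_{t\ge0}\Big\{\sigma t-\frac a2t^2+R_{c_\phi,c_\Phi}(t)\Big\}.
\]

\begin{theorem}\label{thm:joint}
Suppose that, for all $\nu$ and $h$,
\begin{equation}\label{eq:quad}
\frac a2\|h\|_2^2-c_\phi\le S_G(\nu+h,\nu)\le\frac b2\|h\|_2^2+c_\Phi .
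\end{equation}
If $\|\nabla G(\mu)\|_2=\sigma$, then
\[
\Lambda_{\rm J}(\sigma)\le\Delta_G(\mu)\le\Upsilon_{\rm J}(\sigma).
\]
For every $m$, $a$, $b$, $c_\phi$, $c_\Phi$ and $\sigma$, these bounds are the infimum and supremum of $\Delta_G(\mu)$ over all such $G$ and $\mu$.
\end{theorem}
The proof is in Appendix~\ref{app:joint}.

Since $R_{c,C}\le c$, these bounds are never weaker than~\eqref{eq:old}. At a stationary point, \eqref{eq:old} allows suboptimality $c_\phi$. Using also $R_{c,C}\le P_{c+C}$, we obtain
\begin{equation}\label{eq:stationary}
\Upsilon_{\rm J}(0)\le\min\big\{c_\phi,\ (1-a/b)(c_\phi+c_\Phi)\big\},
\end{equation}
with equality if $c_\Phi=0$. If $a=b$, both bounds equal $\sigma^2/(2a)$, however large the relaxation factors are.

\section{Formulation of Empirical Risk Minimization}\label{sec:erm}

We study $\min_\theta\cL(\theta,s)$ under the first condition of~\cite{QGL}. Its second condition, smoothness in $\theta$, is not needed.

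\begin{definition}[Condition 1]
For every label $y$ in $s$, the function $\ell(\cdot,y)$ is $\cH(\phi,c_\phi)$-convex and $\cH(\Phi,c_\Phi)$-smooth.

We speak of the \emph{Euclidean case} if $\bar\phi$ and $\bar\Phi$ are multiples of $\|\cdot\|_2$. We then define $a$ and $b$ by $k_\phi\bar\phi^2=a\|\cdot\|_2^2$ and $k_\Phi\bar\Phi^2=b\|\cdot\|_2^2$.
\end{definition}

In the Euclidean case, Corollary~\ref{cor:power} shows that~\eqref{eq:quad} holds for all orders, and hence that $a\le b$.

\begin{remark}[The baseline]\label{rem:baseline}
We bound $\cL(\theta,s)-\cL_0(s)$, whereas \cite[Theorem 1]{QGL} is stated for $\cL(\theta,s)-\cL_*(s)$. The two agree under interpolation, and our upper bounds always apply to the latter. The lower bound with baseline $\cL_*(s)$ can fail without interpolation. Take $f_\theta(x)=\theta\in\R$, the loss $\frac12(\mu-y)^2$ and the two labels $\pm1$. Then $c_\Phi=0$, $A_x=1$ and $\theta=0$ is optimal, yet $g_z=1$ for both samples. In general one must subtract the constant $\cL_*(s)-\cL_0(s)$ from our bounds to change the baseline.
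\end{remark}

\section{Optimal Gradient Control of the Empirical Risk}\label{sec:main}

\subsection{Bounds on Empirical Risk}

\begin{theorem}[Main theorem]\label{thm:risk}
Assume Condition 1, and fix a parameter $\theta$ at which every $A_x$ is positive definite.
\begin{enumerate}
\item \emph{Individual sample bound.}
\[
\Lambda\Big(\frac{g_z}{\sqrt{\lambda_\Phi(A_x)}}\Big)\le\cL(\theta,z)-\ell_*(y)\le\Upsilon\Big(\frac{g_z}{\sqrt{\lambda_\phi(A_x)}}\Big).
\]
\item \emph{Dataset-wide bound.}
\[
\Lambda\Big(\frac{N_q}{\sqrt{\lambda_\Phi(A_s)}}\Big)\le\cL(\theta,s)-\cL_0(s)\le\Upsilon\Big(\frac{N_p}{\sqrt{\lambda_\phi(A_s)}}\Big).
\]
\item \emph{One exponent for all orders.}
\[
\frac{\E\,g_Z^2}{2k_\Phi\lambda_\Phi(A_s)}-c_\Phi\le\cL(\theta,s)-\cL_0(s)\le\frac{\E\,g_Z^2}{2k_\phi\lambda_\phi(A_s)}+c_\phi .
\]
\item \emph{Joint bound.} In the Euclidean case,
\[
\E\,\Lambda_{\rm J}\Big(\frac{g_Z}{\sqrt{\lambda_{\max}(A_X)}}\Big)\le\cL(\theta,s)-\cL_0(s)\le\E\,\Upsilon_{\rm J}\Big(\frac{g_Z}{\sqrt{\lambda_{\min}(A_X)}}\Big).
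\]
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:risk}.

\subsection{Optimality of the Bounds}

\begin{proposition}\label{prop:opt}
Fix $\phi,\Phi,c_\phi,c_\Phi$ for which Condition 1 can be satisfied. Prescribe a positive definite matrix $A_x$ and a number $g_z\ge0$ for each sample. The following hold among interpolating linear models with these data.
\begin{enumerate}
\item The lower bound in Theorem~\ref{thm:risk}(1) is the infimum over $\cH(\Phi,c_\Phi)$-smooth losses. The upper bound is the supremum over $\cH(\phi,c_\phi)$-convex losses. The same holds for Theorem~\ref{thm:risk}(2) when all samples have the same data $(A_x,g_z)$.
\item In the Euclidean case, $\cL(\theta,z)-\ell_*(y)$ attains each of the values $g_z^2/(2k_\Phi\lambda_\Phi(A_x))$ and $g_z^2/(2k_\phi\lambda_\phi(A_x))$ for a loss satisfying both halves of Condition 1. Thus the quadratic branches of $\Lambda$ and $\Upsilon$, and the coefficients in Theorem~\ref{thm:risk}(3), are optimal under the full condition.
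\item In the Euclidean case with $r_\phi=r_\Phi=2$, the bounds in Theorem~\ref{thm:risk}(4) are the infimum and supremum under the full condition.
\end{enumerate}
\end{proposition}
The proof is in Appendix~\ref{app:opt}.

\subsection{Comparison with Earlier Bounds}

Let $\mathbf e_i$ be the standard basis vectors. For any vector $v$, we have $|v_i|\le\bar\Phi(\mathbf e_i)\bar\Phi^*(v)$ and $\bar\phi^*(v)\le\sum_i|v_i|\bar\phi^*(\mathbf e_i)$. Hence
\[
\lambda_\Phi(A)\le\lambda_{\max}(A)\sum_i\bar\Phi(\mathbf e_i)^2,\qquad
\lambda_\phi(A)\ge\lambda_{\min}(A)\Big/\sum_i\bar\phi^*(\mathbf e_i)^2 .
\]
Also $\Lambda(\sigma)\ge\sigma^q/q-c_\Phi$ and $\Upsilon(\sigma)\le\sigma^p/p+c_\phi$. Substituting these four estimates into Theorem~\ref{thm:risk}(1) and (2) recovers \cite[Theorem 1]{QGL}, subject to Remark~\ref{rem:baseline}, with its lower constant multiplied by $m^{q/2}$. Here we read the exponent in that upper bound as $p$. It is printed as $q$, but it comes from $\phi^*$.

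The main gain is in the exponents. For large $\sigma$, our lower bound exceeds~\eqref{eq:old} by a factor of order $\sigma^{2-q}$. Our upper bound is smaller by a factor of order $\sigma^{p-2}$. Each factor is unbounded when the corresponding order differs from $2$.

No exponent other than $2$ can serve on both sides. Indeed, take one sample and $f_\theta(x)=\theta$. The loss is unbounded above, and Theorem~\ref{thm:risk}(3) shows that its large values are comparable to $g_z^2$.

\section{Worked Examples}\label{sec:examples}

\paragraph{Unequal Orders.}
Let $\Phi=\frac14\|\cdot\|_2^4$, $c_\Phi=4$, $\phi=\frac34\|\cdot\|_2^{4/3}$ and $c_\phi=\frac14$. Then $\tau_\Phi=2$, $k_\Phi=4$ and $\tau_\phi=k_\phi=1$. The resulting ranges for $\Delta_G(\mu)$ are as follows.
\begin{center}
\begin{tabular}{rcc}
\toprule
$\|\nabla G(\mu)\|_2$ & Inequality~\eqref{eq:old} & Corollary~\ref{cor:power}\\
\midrule
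$8$ & $[8,\ 1024.25]$ & $[8,\ 32]$\\
$64$ & $[188,\ \approx4.2\times10^{6}]$ & $[512,\ 2048]$\\
$1000$ & $[7496,\ \approx2.5\times10^{11}]$ & $[125000,\ 500000]$\\
\bottomrule
\end{tabular}
\end{center}
The endpoints in the last column are attained by $2\|\cdot\|_2^2$ and $\frac12\|\cdot\|_2^2$. Both functions satisfy both hypotheses.

\paragraph{A Non-convex Loss with Quadratic Moduli.}
Let $a=1$, $b=1.1$, $c_\phi=1$ and $c_\Phi=0$. Suppose that all per-sample gradients vanish. The earlier bounds give $\cL(\theta,s)-\cL_0(s)\le1$. Theorem~\ref{thm:risk}(4) and~\eqref{eq:stationary} give $1/11$, which is optimal.

\section{Conclusion}\label{sec:conclusion}

Under extended convexity and smoothness, the empirical risk is controlled from both sides by the mean squared per-sample gradient norm, whatever the orders. We found the optimal bound under each hypothesis separately, and under both together in the quadratic Euclidean case.

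The joint optimum remains open for non-Euclidean norms and, for other orders, outside the quadratic branches. Condition 1 is also restrictive. By Corollary~\ref{cor:power} it forces quadratic growth on $\R^m$, which excludes softmax cross-entropy in the logits and $\|\cdot\|_2^8$. Theorem~\ref{thm:general} still applies to whichever modulus such a loss has. Finally, our bounds concern a given parameter. They do not assert that a training algorithm makes the local gradient norm small.

\appendix
\section{Appendix for Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:scale}}\label{app:scale}
\begin{proof}
Fix $\nu$ and put $w(u)=S_G(\nu+uh,\nu)-Bu^2$. Then $w$ is differentiable and $w(0)=w'(0)=0$. For every $u$,
\[
w(u\pm1)-w(u)\mp w'(u)=S_G(\nu+uh\pm h,\ \nu+uh)-B\le0 .
\]
Let $V(u)=w(u+1)-w(u)$. The forward inequality at $u$ and the backward inequality at $u+1$ give
\[
w'(u+1)\le V(u)\le w'(u).
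\]
Thus $V'(u)=w'(u+1)-w'(u)\le0$, so $V$ is non-increasing. For $u\ge0$ it follows that
\[
w'(u+1)\le V(u)\le V(0)=w(1)\le w'(0)=0 .
\]
Hence $w$ is non-increasing on $[1,\infty)$, and $w(t)\le w(1)\le0$ for $t\ge1$. For the reversed statement, apply this to $-G$ and $-B$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}
\begin{proof}
If $\nabla G(\mu)=e$, then
\begin{equation}\label{eq:gap}
\Delta_G(\mu)=\sup_h\{G(\mu)-G(\mu-h)\}=\sup_h\{\langle e,h\rangle-S_G(\mu-h,\mu)\}.
\end{equation}

\emph{Validity of the bounds.} Let $\beta$ be an upper modulus and $t\ge1$. By Lemma~\ref{lem:scale} and~\eqref{eq:gap}, $\Delta_G(\mu)\ge t\langle e,h\rangle-t^2\beta(h)$ for all $h$. The supremum over $h$ is $t^2\beta^*(e/t)$. Also $\Delta_G(\mu)\ge0$.

Let $\alpha$ be a lower modulus. Lemma~\ref{lem:scale}, applied to the steps $-h/t$, gives $S_G(\mu-h,\mu)\ge\alpha^\sharp(h)$. Hence $\Delta_G(\mu)\le(\alpha^\sharp)^*(e)$. The second inequality in part 2 follows by conjugating $\alpha^\sharp\ge t^2\alpha(\cdot/t)$.

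\emph{Optimality in part 1.} If $e=0$, the stated value is $0$ and $G=0$ attains it. If the stated value is infinite, there is nothing more to prove. Otherwise let $D$ be any larger number and define the Huber function
\[
F(u)=\max_{0\le y\le1}\{yu-Dy^2\}.
\]
Then $F'(u)=\min\{u_+/(2D),1\}$, $\inf F=0$, $F(2D)=D$ and $F'(2D)=1$. Since $|F'(v+u)-F'(v)|\le F'(|u|)$, integration gives $S_F(v+u,v)\le F(|u|)$.

Let $G(\mu)=F(\langle e,\mu\rangle)$. For $0<y\le1$, the choice $t=1/y$ and the evenness of $\beta$ give
\[
Dy^2\ge\beta^*(ye)\ge y|\langle e,h\rangle|-\beta(h).
\]
Together with $\beta\ge0$, this shows that $S_G(\nu+h,\nu)\le F(|\langle e,h\rangle|)\le\beta(h)$. At a point with $\langle e,\mu\rangle=2D$ we have $\nabla G(\mu)=e$ and $\Delta_G(\mu)=D$. Now let $D$ decrease to the stated value.

\emph{Optimality in part 2.} Write $\rho=\alpha^\sharp$. This function is even and continuous, $\rho\ge\alpha$, and $\rho(0)\le0$. Its definition gives
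\begin{equation}\label{eq:subhom}
\rho(\lambda h)\le\lambda^2\rho(h)\qquad(0<|\lambda|\le1).
\end{equation}
Fix $h_0\ne0$ and $k>\rho(h_0)$. We will construct a $C^1$ function $W$ with lower modulus $\rho$ such that $W(0)=0$, $\nabla W(0)=0$ and $W(h_0)=k$. Then $G=\langle e,\cdot\rangle+W$ has lower modulus $\alpha$, $\nabla G(0)=e$ and $\Delta_G(0)\ge-\langle e,h_0\rangle-k$. By evenness and continuity, the supremum of the last expression over $h_0$ and $k$ is $\rho^*(e)$, as required.

After a linear change of variables we may assume $h_0=\mathbf e_1$. Write $h=(h_1,h')$ and $E(h)=\rho(h)-kh_1^2$. The function $E$ also satisfies~\eqref{eq:subhom}. Since $E(\mathbf e_1)<0$, there is $\eta\in(0,1)$ such that $E(h)\le0$ whenever $1\le h_1\le1+\eta$ and $\|h'\|_\infty\le\eta h_1$. By~\eqref{eq:subhom} and $E(0)\le0$, we get $E\le0$ on
\[
T=\{h:\ |h_1|\le1+\eta,\ \|h'\|_\infty\le\eta|h_1|\}.
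\]
Let $M(d)=\max\{E(h)_+:\|h\|_\infty\le1+d\}$, which is finite and non-decreasing. For $d>0$,
\begin{equation}\label{eq:E}
E(h)\le d^2M(d)\qquad\text{whenever }\|h\|_\infty\le d .
\end{equation}
This is immediate for $d\ge1$. For $d<1$ it follows from $E(h)\le d^2E(h/d)$.

Put $I_1=[0,1]$ and $I_i=\{0\}$ for $i\ge2$. Let $w_i$ be the convex $C^1$ function obtained by integrating twice, from $w_i(0)=w_i'(0)=0$, the function
\[
w_i''(u)=\begin{cases}0,&u\in I_i,\\ 32\,\eta^{-2}M\big(8\operatorname{dist}(u,I_i)/\eta\big),&u\notin I_i.\end{cases}
\]
Define $W(\mu)=k\mu_1^2+\sum_iw_i(\mu_i)$. It has the required value and gradient at $0$, and $W(\mathbf e_1)=k$. With $h=\mu-\nu$,
\[
S_W(\mu,\nu)=kh_1^2+\sum_iS_{w_i}(\mu_i,\nu_i).
\]
All terms of the sum are non-negative. It remains to show that the sum is at least $E(h)$, which is clear for $h\in T$.

Let $h\notin T$, and write $|I_i|$ for the length of $I_i$. We claim that some index $i$ satisfies
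\[
d:=|h_i|-|I_i|>0\qquad\text{and}\qquad\|h\|_\infty\le2d/\eta .
\]
If $\|h'\|_\infty>\eta|h_1|$, take $i\ge2$ with $|h_i|=\|h'\|_\infty$. Otherwise $|h_1|>1+\eta$ and we take $i=1$. Then $d>\eta$ and $\|h\|_\infty=1+d\le2d/\eta$.

For this index, $S_{w_i}(\mu_i,\nu_i)$ is the integral of $w_i''(u)|\mu_i-u|$ over the segment between $\nu_i$ and $\mu_i$. The points of this segment at distance at least $d/4$ from $I_i$ have measure at least $d/2$. Since $\mu_i$ is an endpoint, the integral of $|\mu_i-u|$ over them is at least $d^2/8$. Therefore, by~\eqref{eq:E},
\[
S_{w_i}(\mu_i,\nu_i)\ge(2d/\eta)^2M(2d/\eta)\ge E(h).\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:power}}\label{app:power}
\begin{proof}
\emph{Part 1.} Choose $h$ with $\phi(h)>c_\phi$. For $t\ge1$, Lemma~\ref{lem:scale} and the hypotheses give
\[
t^2(\phi(h)-c_\phi)\le S_G(th,0)\le t^{r_\Phi}\Phi(h)+c_\Phi,\qquad
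t^{r_\phi}\phi(h)-c_\phi\le S_G(th,0)\le t^2(\Phi(h)+c_\Phi).
\]
Letting $t\to\infty$ yields $r_\phi\le2\le r_\Phi$. If $r_\Phi>2$ and $c_\Phi=0$, then $0<S_G(h,0)\le t^2\Phi(h/t)\to0$. If $r_\phi<2$ and $c_\phi=0$, then $S_G(h,0)\ge t^2\phi(h/t)\to\infty$. Both are impossible.

\emph{An elementary computation.} For $u>0$ let $Q_{r,c}(u)=(u^r/r+c)/u^2$. Its derivative is $u^{-3}\big((r-2)u^r/r-2c\big)$. Conjugate exponents have the same value of $|r-2|/r$. We obtain the following extrema.
\begin{center}
\begin{tabular}{llll}
\toprule
Function & Extremum & Location & Value\\
\midrule
$Q_{r_\Phi,c_\Phi}$ & minimum & $\tau_\Phi$ & $k_\Phi/2$\\
$Q_{r_\phi,-c_\phi}$ & maximum & $\tau_\phi$ & $k_\phi/2$\\
$Q_{q,-c_\Phi}$ & maximum & $k_\Phi\tau_\Phi$ & $1/(2k_\Phi)$\\
$Q_{p,c_\phi}$ & minimum & $k_\phi\tau_\phi$ & $1/(2k_\phi)$\\
\bottomrule
\end{tabular}
\end{center}
Each function is monotone on either side of its extremum. For order $2$, the extremum is the limit at infinity.

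\emph{Part 2.} There is nothing to prove for order $2$. Let $r_\Phi>2$. If $\bar\Phi(h)\le\tau_\Phi$, then $\Phi(h)\le k_\Phi\bar\Phi(h)^2/2$ and the hypothesis suffices. Otherwise apply Lemma~\ref{lem:scale} to $h/t$ with $t=\bar\Phi(h)/\tau_\Phi$. The first row gives $S_G(\nu+h,\nu)\le k_\Phi\bar\Phi(h)^2/2$.

Let $r_\phi<2$. If $\bar\phi(h)\le\tau_\phi$, then $\phi(h)\ge k_\phi\bar\phi(h)^2/2$. Otherwise Lemma~\ref{lem:scale} and the second row give $S_G(\nu+h,\nu)\ge k_\phi\bar\phi(h)^2/2$.

\emph{Part 3.} Substituting $u=\sigma/t$ in the last two rows gives
\begin{equation}\label{eq:var}
\Lambda(\sigma)=\Big(\sup_{t\ge1}\Big\{\frac{t^{2-q}\sigma^q}{q}-t^2c_\Phi\Big\}\Big)_+,\qquad
\Upsilon(\sigma)=\inf_{t\ge1}\Big\{\frac{t^{2-p}\sigma^p}{p}+t^2c_\phi\Big\}.
\end{equation}
These formulas also hold at $\sigma=0$. The first identifies $\Lambda(\bar\Phi^*(e))$ with the value in Theorem~\ref{thm:general}(1).

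For $\alpha=\phi-c_\phi$, put $\xi=\bar\phi(h)$. By the second row, $\alpha^\sharp(h)$ equals $\xi^{r_\phi}/r_\phi-c_\phi$ for $\xi\le\tau_\phi$, and $k_\phi\xi^2/2$ for $\xi\ge\tau_\phi$. This is a convex $C^1$ function of $\xi$, with derivative $k_\phi\tau_\phi$ at the junction. Its conjugate is therefore $\Upsilon$. Hence $(\alpha^\sharp)^*(e)=\Upsilon(\bar\phi^*(e))$, and Theorem~\ref{thm:general}(2) applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:joint}}\label{app:joint}

We first solve a one-dimensional problem. For $K>0$, let $\mathcal W(c,C)$ be the set of differentiable functions $w:\R\to\R$ with $w(0)=w'(0)=0$ and
\begin{equation}\label{eq:class}
-c\le S_w(u,v)\le\tfrac K2(u-v)^2+C\qquad\text{for all }u,v .
\end{equation}

\begin{lemma}\label{lem:profile}
Let $\gamma=\sqrt{2K(c+C)}$.
\begin{enumerate}
\item Every $w\in\mathcal W(c,C)$ satisfies $w(t)\ge-R_{c,C}(t)$ for $t\ge0$.
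\item If $|\vartheta|<\gamma/2$, then $u\mapsto\frac\gamma2|u|-\vartheta u-R_{c,C}(|u|)$ is a uniform limit on $\R$ of members of $\mathcal W(c,C)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By rescaling the variable, assume $K=1$. Put $\zeta=\sqrt{2(c-C)_+}\le\gamma$. For $t\ge0$ define
\[
y_1(t)=\tfrac12(\gamma-t)_+^2-C,\qquad y_2(t)=\tfrac12(\zeta-t)_+^2,\qquad y=\max\{y_1,y_2\}.
\]
Then $y=c-R_{c,C}$.

\emph{Part 1.} We must show $w+c\ge y$. Taking $v=0$ in~\eqref{eq:class} gives $w\ge-c$. Combining this with the upper inequality at $u=v-w'(v)$ gives
\[
w'(v)^2\le2(w(v)+c+C).
\]
So $\sqrt{2(w+c+C+\varepsilon)}$ is $1$-Lipschitz for every $\varepsilon>0$. Compare its values at $0$ and $t$, and let $\varepsilon\to0$. This yields $w(t)+c\ge y_1(t)$.

The inequality $w(t)+c\ge y_2(t)$ is clear unless $0<t<\zeta$, in which case $c>C$. The upper inequality at $u=0$ reads $vw'(v)-w(v)\le v^2/2+C$. It says that
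\[
J(v)=\frac{w(v)+C}{v}-\frac v2
\]
has non-positive derivative for $v>0$. Therefore
\[
J(t)\ge J(\zeta)\ge\frac{C-c}{\zeta}-\frac\zeta2=-\zeta .
\]
This rearranges to $w(t)+c\ge\frac12(\zeta-t)^2$.

\emph{Part 2.} Define the even Lipschitz function $H(u)=\frac\gamma2|u|+y(|u|)$. The function $y$ is convex and non-negative, with $y(0)=c$ and slopes in $[-\gamma,0]$. The difference $y_1-y_2$ is non-increasing and starts at $\min\{c,C\}$. Hence $y\le y_2+C$. Moreover, for all $v>0$ with at most one exception, either $y_1>y_2$ near $v$ or $y=y_2$ near $v$. We check~\eqref{eq:class} for $H$ at such a point $v$ and at $u=\pm t$, where $t\ge0$.

For the lower inequality, $S_H(t,v)=S_y(t,v)\ge0$. Convexity gives $y(v)-vy'(v)\le y(0)=c$, so
\[
S_H(-t,v)=(\gamma+y'(v))\,t+y(t)-\big(y(v)-vy'(v)\big)\ge-c .
\]

For the upper inequality, put $\Pi(u)=y(v)+y'(v)(u-v)+\frac12(u-v)^2+C$. We need
\begin{equation}\label{eq:need}
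y(t)\le\Pi(t)\qquad\text{and}\qquad\gamma t+y(t)\le\Pi(-t).
\end{equation}

Suppose first that $y_1>y_2$ near $v$. Then $v<\gamma$ and $\Pi(u)=\frac12(\gamma-u)^2$. Both inequalities follow from $y(t)\le\frac12(\gamma-t)^2$.

Suppose next that $y=y_2$ near $v$. Then $\Pi(u)=\frac12(\omega-u)^2+C$, where $\omega=\max\{v,\zeta\}$. Since $y_1-y_2$ is non-increasing, $y_1(\omega)\le y_2(\omega)=0$. That is, $\frac12(\gamma-\omega)_+^2\le C$. The first inequality in~\eqref{eq:need} follows from $y\le y_2+C$ and $\zeta\le\omega$. For the second there are two cases.
\begin{itemize}
\item If $y_1(t)>y_2(t)$, then $t<\gamma$ and
\[
\gamma t+y(t)=c+\tfrac12t^2\le C+\tfrac12\zeta^2+\tfrac12t^2\le\Pi(-t).
\]
\item Otherwise $y(t)=y_2(t)\le\frac12\omega^2$, and
\[
\gamma t+y(t)-\tfrac12(\omega+t)^2\le(\gamma-\omega)t-\tfrac12t^2\le\tfrac12(\gamma-\omega)_+^2\le C .
\]
\end{itemize}

By evenness, $H$ satisfies~\eqref{eq:class} for all $u$ and all but finitely many $v$. Let $H_\varepsilon$ be its convolution with a smooth probability density supported on $[-\varepsilon,\varepsilon]$. Then $S_{H_\varepsilon}(u,v)$ is an average of the values $S_H(u-x,v-x)$. Thus $H_\varepsilon$ satisfies~\eqref{eq:class} everywhere. Also $H_\varepsilon\to H$ uniformly.

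If $c>0$, then $y=y_1$ near $0$. If $c=0$, then $y=0$. In either case the two one-sided limits of $H'$ at $0$ are $\gamma/2$ and $-\gamma/2$, in some order. For small $\varepsilon$, the intermediate value theorem therefore gives $v_\varepsilon\in[-2\varepsilon,2\varepsilon]$ with $H_\varepsilon'(v_\varepsilon)=\vartheta$. The functions
\[
u\mapsto H_\varepsilon(v_\varepsilon+u)-H_\varepsilon(v_\varepsilon)-\vartheta u
\]
belong to $\mathcal W(c,C)$. They converge uniformly to $H(u)-c-\vartheta u$, which is the stated function.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:joint}]
Write $c=c_\phi$ and $C=c_\Phi$.

\emph{Validity of the bounds.} Let $K>0$ and $\|h\|_2=1$. The function $w(u)=S_G(\mu+uh,\mu)-\frac a2u^2$ lies in $\mathcal W(c,C)$, and $\frac K2u^2-w(u)$ lies in $\mathcal W(C,c)$. Lemma~\ref{lem:profile}(1) gives
\[
\tfrac a2t^2-R_{c,C}(t)\le S_G(\mu+th,\mu)\le\tfrac b2t^2+R_{C,c}(t)\qquad(t\ge0).
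\]
For $K=0$ the same follows by letting $b$ decrease to $a$. Substituting in~\eqref{eq:gap} proves both bounds.

If $K=0$ or $c=C=0$, then $R_{c,C}=R_{C,c}=0$ and quadratics attain the bounds. So assume $\gamma=\sqrt{2K(c+C)}>0$.

\emph{Optimality of the upper bound.} For $w\in\mathcal W(c,C)$, the function
\[
G(\mu)=-\sigma\mu_1+\tfrac a2\|\mu\|_2^2+w(\mu_1)
\]
satisfies~\eqref{eq:quad} and $\|\nabla G(0)\|_2=\sigma$. Moreover, $\Delta_G(0)\ge\sigma t-\frac a2t^2-w(t)$ for all $t\ge0$. Take $t$ to be the maximizer defining $\Upsilon_{\rm J}(\sigma)$. By Lemma~\ref{lem:profile}(2) with $\vartheta\to\gamma/2$, we can make $w(t)$ arbitrarily close to $-R_{c,C}(t)$.

\emph{Optimality of the lower bound.} The case $\sigma=0$ is attained by a quadratic, so let $\sigma>0$. Denote the infimum in question by $D$. For $c'\in[0,c]$ with $c'+C>0$, put $\gamma'=\sqrt{2K(c'+C)}$. Let $\Lambda^{c'}$ be the function $\Lambda_{\rm J}$ with $c'$ in place of $c$. It is continuous.

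For $w\in\mathcal W(C,c')$, the function
\[
G(\mu)=-\sigma\mu_1+\tfrac b2\|\mu\|_2^2-w(\mu_1)
\]
satisfies~\eqref{eq:quad} and $\|\nabla G(0)\|_2=\sigma$. Its suboptimality is $\Delta_G(0)=\sup_u\{\sigma u-\frac b2u^2+w(u)\}$. Along the uniform approximations of Lemma~\ref{lem:profile}(2), this tends to $\Lambda^{c'}(\gamma'/2+|\sigma-\vartheta|)$. Letting $\vartheta\to\min\{\sigma,\gamma'/2\}$ gives
\begin{equation}\label{eq:D}
D\le\Lambda^{c'}\big(\max\{\sigma,\gamma'/2\}\big).
\end{equation}
Since $P_{c'+C}(t)\ge\gamma't-\frac K2t^2$, we also have
\begin{equation}\label{eq:zero}
\max_{t\ge0}\big\{\xi t-\tfrac b2t^2-P_{c'+C}(t)\big\}=0\qquad(0\le\xi\le\gamma').
\end{equation}
We now choose $c'$.
\begin{itemize}
\item If $\sigma\ge\gamma/2$, take $c'=c$. Then~\eqref{eq:D} reads $D\le\Lambda_{\rm J}(\sigma)$.
\item If $\sigma\le\sqrt{2KC}$, take $c'=0$. Then $R_{C,0}=P_C$ and $\sigma\le\gamma'$. So~\eqref{eq:D} and~\eqref{eq:zero} give $D\le0\le\Lambda_{\rm J}(\sigma)$.
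\item If $\sqrt{2KC}<\sigma<\gamma/2$, take $c'=2\sigma^2/K-C$. Then $C<c'<c$, $\gamma'=2\sigma$ and $R_{C,c'}=\min\{P_{c'+C},C\}$. So~\eqref{eq:D} and~\eqref{eq:zero} give $D\le(\sigma^2/(2b)-C)_+$. This is at most $\Lambda_{\rm J}(\sigma)$, because $R_{C,c}\le C$ and $R_{C,c}(0)=0$.\qedhere
\end{itemize}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:risk}}\label{app:risk}
\begin{proof}
Let $e$ be the gradient of $\ell(\cdot,y)$ at $f_\theta(x)$. The chain rule gives $g_z^2=e^\top A_xe$. Hence
\[
\bar\Phi^*(e)\ge\frac{g_z}{\sqrt{\lambda_\Phi(A_x)}},\qquad \bar\phi^*(e)\le\frac{g_z}{\sqrt{\lambda_\phi(A_x)}} .
\]
The functions $\Lambda$ and $\Upsilon$ are non-decreasing by~\eqref{eq:var}. Part 1 now follows from Corollary~\ref{cor:power}(3).

By part 1 and~\eqref{eq:var}, for every fixed $t\ge1$,
\[
\frac{t^{2-q}g_z^q}{q\,\lambda_\Phi(A_s)^{q/2}}-t^2c_\Phi\le\cL(\theta,z)-\ell_*(y)\le\frac{t^{2-p}g_z^p}{p\,\lambda_\phi(A_s)^{p/2}}+t^2c_\phi .
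\]
Average over $z$, and then optimize $t$ separately on each side. Together with $\cL(\theta,s)\ge\cL_0(s)$, this proves part 2.

Corollary~\ref{cor:power}(2) and~\eqref{eq:gap} give
\[
\frac{\bar\Phi^*(e)^2}{2k_\Phi}-c_\Phi\le\cL(\theta,z)-\ell_*(y)\le\frac{\bar\phi^*(e)^2}{2k_\phi}+c_\phi .
\]
Inserting the bounds on the dual norms and averaging proves part 3.

For part 4, apply Theorem~\ref{thm:joint} to $\ell(\cdot,y)$, use $g_z^2/\lambda_{\max}(A_x)\le\|e\|_2^2\le g_z^2/\lambda_{\min}(A_x)$, and average.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:opt}}\label{app:opt}
\begin{proof}
Take samples with distinct inputs and distinct labels. Give each input its own parameter block $\theta_x\in\R^m$, and set $f_\theta(x)=A_x^{1/2}\theta_x$. This linear model has the prescribed structural matrices. It realizes any list of outputs, so it interpolates. The loss and the output can be chosen separately for each sample.

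For part 1, choose $e$ along a direction attaining $\lambda_\Phi(A_x)$, scaled so that $e^\top A_xe=g_z^2$. Then $\bar\Phi^*(e)=g_z/\sqrt{\lambda_\Phi(A_x)}$. Theorem~\ref{thm:general}(1) and Corollary~\ref{cor:power}(3) provide smooth losses, and outputs with gradient $e$, whose suboptimality approaches the lower bound. For the upper bound, use a direction attaining $\lambda_\phi(A_x)$ and Theorem~\ref{thm:general}(2). Each bound was derived from its own modulus alone, so it is valid on the whole class in question. If all samples have the same data, the dataset-wide bounds equal the individual ones.

For part 2, the first two rows of the table in Appendix~\ref{app:power} give
\[
\phi-c_\phi\le\tfrac a2\|\cdot\|_2^2\le\tfrac b2\|\cdot\|_2^2\le\Phi+c_\Phi .
\]
So the losses $\frac a2\|\cdot\|_2^2$ and $\frac b2\|\cdot\|_2^2$ satisfy Condition 1. At gradient $e$, their suboptimalities are $\|e\|_2^2/(2a)$ and $\|e\|_2^2/(2b)$. We have $k_\phi\lambda_\phi=a\lambda_{\min}$ and $k_\Phi\lambda_\Phi=b\lambda_{\max}$. Choosing $e$ along a bottom or a top eigenvector of $A_x$, respectively, gives the two stated values.

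For part 3, Condition 1 is exactly~\eqref{eq:quad}. Use the extremal sequences of Theorem~\ref{thm:joint}. Rotate them so that the gradient lies along a top eigenvector of $A_x$ for the lower bound, and along a bottom eigenvector for the upper bound.
\end{proof}

\end{document}
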